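# On the Number of Faces Needed to Confine Every Cell of a Gaussian Spherical Tessellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We tessellate $S^{d-1}$ by $M$ Gaussian hyperplanes and let each cell keep only $k$ of its faces, chosen as well as possible. For fixed $k\ge d\ge 3$ and $M\to\infty$, we determine the order, in probability, of the largest resulting radius. With $\beta=(k-d+1)(k-d+2)$, this radius tends to $\sqrt2$ if $\beta<d-1$. It has order $M^{-1+(d-1)/\beta}$ if $\beta\ge d-1$ and $k\le 2d-3$, and order $\log(M)/M$ if $k\ge 2d-2$. Thus, in fixed dimension, if the hyperplanes retained in the uniform bound of Lybrand, Ma and Saab must be faces, their number can be lowered to $2d-2$ and no further. The exponents come from a quantitative Helly theorem for fewer than $2n$ halfspaces in $\mathbb R^n$, valid outside an exceptional set whose volume we bound with the optimal exponent. We also show, with absolute constants and for all $M\ge Cd$, that $O(d)$ faces per cell give radius $O(d\log(M/d)/M)$ with high probability.

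## I. Introduction

Take $M$ independent Gaussian hyperplanes through the origin of $\mathbb R^d$ and look at the cells they cut out of $S^{d-1}$. When $M$ is large, the average cell has about $2(d-1)$ faces [2]. Here and below, a face is a face of maximal dimension. Motivated by this count, Lybrand, Ma and Saab [1, Corollary V.1] proved that, with high probability, every cell is confined to radius $O(d\log(d)\log(M)/M)$ by some $O(d\log(d)\log(M))$ of the hyperplanes. We ask how many of its own faces a cell needs in order to be confined this well.

A first guess is $d$. A polytope of dimension $d-1$ in general position lies in a simplex bounded by $d$ of its faces. Exceptions such as the cube occur with probability zero. However, the tessellation has on the order of $M^{d-1}$ cells, and some of them are very nearly exceptional. The answer depends on how near they come.

Let $R_k$ be the largest radius that remains after every cell has kept its best $k$ faces. For fixed $d\ge 3$, Theorem IV.1 gives the order of $R_k$ for every $k\ge d$. For example, when $d=5$ it reads as follows.

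| faces kept | $5$ | $6$ | $7$ | $8$ or more |
|---|---|---|---|---|
| order of $R_k$ | $1$ | $M^{-1/3}$ | $M^{-2/3}$ | $\log(M)/M$ |

In general there are two thresholds. It takes $d+\sqrt d+O(1)$ faces for $R_k$ to tend to zero at all. It takes exactly $2d-2$ faces to reach the rate $\log(M)/M$ of [1], and with one face fewer the rate is $M^{-1+1/(d-2)}$.

The constants in that theorem depend on $d$. We therefore also prove Theorem V.1, whose constants are absolute. It replaces the $O(d\log(d)\log(M))$ hyperplanes of [1] by $O(d)$ faces and removes the factor $\log(d)$ from the radius.

Our polynomial lower bounds concern faces, whereas the subsets in [1] may contain hyperplanes that miss the cell. The distinction matters. In fixed dimension, $d$ unrestricted hyperplanes always reach the rate $\log(M)/M$ with high probability (Remark 1). Hyperplanes that are redundant for describing a cell exactly are thus needed to describe it well with fewer than $2d-2$ constraints.

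## II. Background and connections

The radius of a cell is the worst error of consistent reconstruction from one-bit measurements. Goyal, Vetterli and Thao [3] showed that the error of quantized frame expansions cannot decay faster than $1/M$. Upper bounds that match this up to a logarithm, using all the hyperplanes, are well known; see [4], [5]. Cover and Efron [2] computed the mean number of faces. The work closest to ours is [1], which controls the radius and the number of retained hyperplanes together.

Selecting a few faces of a polytope is also the subject of quantitative Helly theorems. By Steinitz's theorem [6], some $2n$ faces of a polytope in $\mathbb R^n$ enclose a bounded region. Bárány, Katchalski and Pach [7] showed that they can be chosen so that the diameter grows by a factor depending only on $n$. For polynomial factors see [8], [9]. No such statement holds for all polytopes with fewer than $2n$ faces. The obstructions are the positive bases studied by Davis [10], and our examples are perturbations of these.

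Theorem IV.2 measures how rarely the statement fails with $n+m$ faces, for $1\le m<n$. We know of no earlier estimate in this range. The principle that the tail of a condition number reflects the codimension of the ill-posed inputs is familiar from Demmel [11]. Our proof also uses Sonnevend's analytic center [12].

For Theorem V.1 we borrow the idea of proving Helly-type statements by sparsification, as in Brazitikos [13]. We use the linear-size $\ell_1$ sparsifiers of Reis and Rothvoss [14]. Talagrand's earlier theorem [15] would give $O(d\log d)$ faces by the same argument.

## III. Notation

We write $n=d-1$ and $[M]=\{1,\dots,M\}$. The Euclidean norm is $\|\cdot\|$ and the unit ball of $\mathbb R^n$ is $\mathbb B^n$. The volume of the parallelepiped spanned by $\xi_0,\dots,\xi_m$ is $\operatorname{vol}(\xi_0,\dots,\xi_m)$. Unless stated otherwise, the constants $C,c$ and those hidden in $O(\cdot)$, $\lesssim$, $\asymp$ may depend on $d$. We write $Y_M\asymp_{\mathbb P}a_M$ if for every $\eta>0$ there is $L$ such that $\mathbb P(a_M/L\le Y_M\le La_M)\ge1-\eta$ for all large $M$.

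Let $g_1,\dots,g_M$ be independent $\mathcal N(0,I_d)$ vectors. For $x\in S^{d-1}$ on none of the hyperplanes $g_i^\perp$, and $S\subset[M]$, put
$$\mathcal C_S(x)=\{y\in S^{d-1}:\langle g_i,x\rangle\langle g_i,y\rangle\ge0\text{ for all }i\in S\}.$$
Let $F(x)\subset[M]$ index the faces of the cell $\mathcal C_{[M]}(x)$. We study
$$r_k(x)=\min_{S\subset F(x),\ |S|\le k}\ \max_{y\in\mathcal C_S(x)}\|x-y\|,\qquad R_k=\sup_x r_k(x).$$

The *chart at* $p\in S^{d-1}$ sends $y\in p^\perp$ to $(p+y)/\|p+y\|$. This map is $1$-Lipschitz. The image of $y$ has distance $\phi(\|y\|)$ from $p$, where $\phi(r)=2\sin(\frac12\arctan r)$. In the chart, $\mathcal C_S(x)$ appears as a polyhedron $K_S$. If $\langle x,p\rangle>0$ and $K_S$ is bounded, then by convexity $K_S$ represents all of $\mathcal C_S(x)$. Hence, whenever $\langle x,p\rangle>0$,
$$\max_{y\in\mathcal C_S(x)}\|x-y\|\le\operatorname{diam}K_S.\tag{1}$$

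We use the following three known results.

**(H)** [8, Theorem 4] If finitely many halfspaces in $\mathbb R^n$, $n\ge2$, intersect in a convex body $K$, then at most $2n$ of them intersect in a set of diameter at most $2n^2\operatorname{diam}K$.

**(VC)** (Vapnik–Chervonenkis; see [16, Section 5.1].) Take $M\ge D$ independent samples from a measure $\nu$, and a class of sets of VC dimension at most $D$. With probability at least $1-e^{-t}$, every set $W$ in the class with $\nu(W)\ge C(D\log(eM/D)+t)/M$ contains between $M\nu(W)/2$ and $2M\nu(W)$ samples. Here $C$ is absolute.

**(S)** [14, Theorem 1] For every real matrix $A$ with $d$ columns there is a nonnegative diagonal matrix $D$, with at most $Cd$ nonzero entries, such that $\frac12\|Au\|_1\le\|DAu\|_1\le\frac32\|Au\|_1$ for all $u$. Here $C$ is absolute.

## IV. Results

**Theorem IV.1.** *Fix $d\ge3$ and $k=d-1+m$ with $m\ge1$, and let $\beta=m(m+1)$. As $M\to\infty$, the following hold.*

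1. *If $\beta<d-1$, then $R_k\to\sqrt2$ in probability.*
2. *If $\beta\ge d-1$ and $k\le2d-3$, then $R_k\asymp_{\mathbb P}M^{-1+(d-1)/\beta}$.*
3. *If $k\ge2d-2$, then $R_k\asymp_{\mathbb P}\log(M)/M$.*

The number $\beta$ comes from a statement about a single system of inequalities. Given $A=(a_1,\dots,a_N)\in(\mathbb B^n)^N$, $b\in[-1,1]^N$ and $S\subset[N]$, write
$$K_S=\{y\in\mathbb R^n:\langle a_i,y\rangle\le b_i\text{ for all }i\in S\}.$$

**Theorem IV.2.** *Let $1\le m\le n-1$. Let $E_\varepsilon$ be the set of pairs $(A,b)$ such that $K_{[N]}$ has nonempty interior and lies in $\mathbb B^n$, while $\operatorname{diam}K_S\ge1/\varepsilon$ for every $S$ with $|S|\le n+m$. Then for all $\varepsilon>0$,*
$$\operatorname{vol}(E_\varepsilon)\le C(n,N)\,\varepsilon^{m(m+1)}.$$
*For $N=n+m+1$ and small $\varepsilon$, the reverse inequality holds with another positive constant.*

We first describe the polytopes responsible for the lower bounds. Let $s=m+1\le n$. Fix a small closed box $\mathcal Q$, with nonempty interior, of $s\times(n-s)$ matrices with entries in $(0,1)$ and all minors nonzero. If $s=n$, no box is needed. Call $(P,\zeta)\in\mathbb R^{s\times n}\times\mathbb R^s$ *admissible* if
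$$\zeta_i\in[\delta,2\delta],\qquad P_{ii}\in[1,2],\qquad P_{ij}\in[0,\varepsilon]\ \ (j\le s,\ j\ne i),\qquad (P_{ij})_{j>s}\in\mathcal Q.\tag{2}$$
The admissible pairs have volume $\asymp\delta^s\varepsilon^{\beta}$. Each defines a polytope
$$\Pi=\{t\in\mathbb R^n:t\ge0,\ Pt\le\zeta\}$$
with nonempty interior. Every column of $P$ has an entry bounded below, so $\Pi\subset C\delta\,\mathbb B^n$. If we delete the inequality $t_j\ge0$, the ray spanned by $-e_j$ becomes feasible. If we delete row $i$ of $Pt\le\zeta$, the point $(\delta/\varepsilon)e_i$ is feasible. Therefore
$$\text{any }n+m\text{ of the }n+m+1\text{ inequalities admit a point of norm }\delta/\varepsilon.\tag{3}$$

Among $M^n$ cells of size $\delta\approx1/M$, we should find such a polytope with $\varepsilon\approx M^{-n/\beta}$. This predicts the radius $\delta/\varepsilon$ in Theorem IV.1, and Lemma IV.6 confirms the prediction.

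The main task is to exclude more likely obstructions. We will find $m+1$ linearly independent directions, each nearly orthogonal to $n-1+m$ of the normals. Each direction should cost a factor $\varepsilon^m$. However, "nearly" is measured in a norm adapted to the polytope, and for a thin polytope the conversion to Euclidean terms introduces unbounded ratios. Lemma IV.3 produces the directions one at a time. Lemma IV.4 runs this procedure until it cycles, and the ratios cancel around the cycle.

Until the end of the proof of Theorem IV.2, constants depend on $n$ and $N$. For the upper bound we may assume that $\varepsilon$ is small. We may then assume $N>n+m$, since otherwise $E_\varepsilon$ is empty. After discarding a null set, any $n$ of the $a_i$ are linearly independent.

Given $(A,b)\in E_\varepsilon$, let $y_0$ maximize $\prod_i(b_i-\langle a_i,y\rangle)$ over $K_{[N]}$. Set
$$w_i=b_i-\langle a_i,y_0\rangle\in(0,2],\qquad z_i=a_i/w_i,\qquad \|v\|_K=\max_i|\langle z_i,v\rangle|.$$
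Then
$$\sum_iz_i=0,\qquad K_S-y_0=\{v:\langle z_i,v\rangle\le1\text{ for }i\in S\},\qquad\|v\|\le\|v\|_K.\tag{4}$$
The first identity is the first-order condition at $y_0$. The inequality holds because $\|v\|_K\le1$ implies $y_0\pm v\in\mathbb B^n$.

A *dependency* is a vector $\lambda\in\mathbb R^N$ with $\sum_i\lambda_iz_i=0$. By (4), the all-ones vector $\mathbf 1$ is a dependency. Call $X\subset[N]$ *$\kappa$-free* if for each $l\in X$ there is a dependency $\lambda^l$ with $\|\lambda^l\|_\infty\le\kappa$ that equals $1$ at $l$ and $0$ elsewhere on $X$. Subsets of $\kappa$-free sets are $\kappa$-free.

**Lemma IV.3.** *For each $\kappa\ge1$ there are $\kappa',\varepsilon'>0$, depending only on $\kappa,n,N$, with the following property. Let $\varepsilon\le\varepsilon'$, let $(A,b)\in E_\varepsilon$, and let $X$ be $\kappa$-free with $|X|=m$. Then there are a set $Y\subset[N]\setminus X$ of size $n-1$, an index $i\notin X\cup Y$, and a vector $v$ such that*
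$$\langle z_i,v\rangle=\|v\|_K=1,\qquad\langle z_j,v\rangle=0\ \ (j\in Y),\qquad|\langle z_l,v\rangle|\le\kappa'\varepsilon\ \ (l\in X),$$
*and $X\cup\{i\}$ is $\kappa'$-free.*

*Proof.* Let $U$ be the cube of all $u\in\mathbb R^X$ with $|u_l-1|\le1/(2m\kappa)$ for $l\in X$. For $u\in U$, the dependency $\mathbf 1+\sum_l(u_l-1)\lambda^l$ agrees with $u$ on $X$ and has entries in $[\frac12,\frac32]$. So $-\sum_{l\in X}u_lz_l$ is a nonnegative combination of the $z_j$, $j\notin X$, with coefficient sum at most $2N$. A basic optimal solution of the linear program minimizing this sum gives a set $J\subset[N]\setminus X$ of size $n$ with
$$\sum_{l\in X}u_lz_l+\sum_{j\in J}\alpha_jz_j=0,\qquad\alpha_j\ge0,\qquad\sum_{j\in J}\alpha_j\le2N.\tag{5}$$
If $(z_j^*)_{j\in J}$ is the basis dual to $(z_j)_{j\in J}$, then $\alpha_j=-\sum_lu_l\langle z_l,z_j^*\rangle$.

For fixed $J$, the points $u\in U$ satisfying (5) form a convex set. These sets cover $U$, so one of them has volume at least $2^{-N}\operatorname{vol}(U)$. Being a convex subset of $U$, it contains a ball of radius $r=r(\kappa,N)>0$. Fix this $J$ and let $u$ be the center of the ball. Each $\alpha_j$ stays nonnegative at $u\pm re_l$, so
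$$|\langle z_l,z_j^*\rangle|\le\alpha_j/r\qquad(l\in X,\ j\in J).\tag{6}$$

The set $S=X\cup J$ has $n+m$ elements, so some $y\in K_S-y_0$ has $\|y\|_K\ge\|y\|\ge1/(2\varepsilon)$. Take the inner product of (5) with $y$. The terms sum to zero and their positive parts sum to at most $4N$. Hence $\alpha_j|\langle z_j,y\rangle|\le4N$ for all $j\in J$. Since $y=\sum_j\langle z_j,y\rangle z_j^*$, some $j_0\in J$ has $|\langle z_{j_0},y\rangle|\,\|z_{j_0}^*\|_K\ge1/(2n\varepsilon)$. Together with (6), this gives
$$|\langle z_l,z_{j_0}^*\rangle|\le(8N^2\varepsilon/r)\,\|z_{j_0}^*\|_K\qquad(l\in X).\tag{7}$$
Let $Y=J\setminus\{j_0\}$ and $v=\pm z_{j_0}^*/\|z_{j_0}^*\|_K$. Choose the sign and the index $i$ so that $\langle z_i,v\rangle=1$. Then $i\notin Y$, and (7) shows that $i\notin X$ when $\varepsilon$ is small.

It remains to prove freeness. For $l\in X$, let $\nu^l$ be the dependency $z_l-\sum_{j\in J}\langle z_l,z_j^*\rangle z_j=0$. Its entries are bounded in terms of $\kappa$ and $N$, by (5) and (6). If $i\ne j_0$, then $\nu_i^l=0$. If $i=j_0$, then $\|z_{j_0}^*\|_K=1$, and (7) gives $|\nu_i^l|\le8N^2\varepsilon/r$. So for small $\varepsilon$, the dependency $\nu=\mathbf 1-\sum_l\nu^l$ vanishes on $X$ and has $\nu_i\ge\frac12$. The dependencies $\nu/\nu_i$ and $\nu^l-\nu_i^l\,\nu/\nu_i$ show that $X\cup\{i\}$ is $\kappa'$-free for a suitable $\kappa'$. ∎

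**Lemma IV.4.** *Let $\varepsilon$ be small and $(A,b)\in E_\varepsilon$. For each $t=0,\dots,m$ there are three disjoint sets $X_t,Y_t,\{i_t\}\subset[N]$, with $|X_t|=m$ and $|Y_t|=n-1$, such that the following holds. Define $\xi_t$ by $\langle a_j,\xi_t\rangle=0$ for $j\in Y_t$ and $\langle a_{i_t},\xi_t\rangle=1$. Then*
$$|\langle a_l,\xi_t\rangle|\le C\varepsilon\frac{w_l}{w_{i_t}}\ \ (l\in X_t),\qquad\prod_{t=0}^m\prod_{l\in X_t}\frac{w_l}{w_{i_t}}\le1,\qquad\operatorname{vol}(\xi_0,\dots,\xi_m)\ge\frac12.\tag{8}$$

*Proof.* Choose $n$ of the $z_i$ with the largest absolute determinant. By Cramer's rule, the remaining indices form a $1$-free set. Place $m$ of them in a queue. At step $t$, apply Lemma IV.3 to the current queue $X_t$ to obtain $Y_t,i_t,v_t$. Then append $i_t$ and remove the oldest entry. We take only $N^m$ steps, so all the constants produced by Lemma IV.3 depend only on $n$ and $N$.

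Some ordered queue occurs twice. Repeating the steps between the two occurrences gives a periodic sequence $(X_t,Y_t,i_t,v_t)_{t\in\mathbb Z}$ with
$$X_t=\{i_{t-m},\dots,i_{t-1}\}.$$
Put $\pi_t=\prod_{l\in X_t}(w_l/w_{i_t})$. Over one period, each $w_{i_t}$ appears $m$ times in a numerator and $m$ times in a denominator. So the product of the $\pi_t$ over a period is $1$. The same is then true of the numbers $\pi_t\pi_{t+1}\cdots\pi_{t+m}$, and one of these is at most $1$. Shift the index so that this happens at $t=0$. Since $\xi_t=v_t/w_{i_t}$, the first two claims follow.

The matrix $(\langle z_{i_r},v_t\rangle)_{r,t=0}^m$ has unit diagonal and entries bounded by $1$ in absolute value. Its entries with $r<t$ are $O(\varepsilon)$, because then $i_r\in X_t$. So its determinant is at least $\frac12$ for small $\varepsilon$. The matrix $(\langle a_{i_r},\xi_t\rangle)$ is conjugate to it by a diagonal matrix. Therefore
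$$\tfrac12\le\det(\langle a_{i_r},\xi_t\rangle)\le\operatorname{vol}(a_{i_0},\dots,a_{i_m})\operatorname{vol}(\xi_0,\dots,\xi_m)\le\operatorname{vol}(\xi_0,\dots,\xi_m).\qquad∎$$

*Proof of Theorem IV.2.* Split $E_\varepsilon$ according to the index sets of Lemma IV.4, for which there are $O(1)$ choices. Split it further according to the vector $\omega\in\{2,1,\frac12,\dots\}^N$ with $\omega_i/2<w_i\le\omega_i$. Fix one nonempty piece. Each $\xi_t$ is now a rational function of $A$ alone, and so is
$$\Phi(A)=\big(\langle a_l,\xi_t\rangle\big)_{0\le t\le m,\ l\in X_t}\in\mathbb R^\beta.$$
By (8), on this piece $\Phi(A)$ lies in a fixed box of volume $O(\varepsilon^\beta)$. The bound does not depend on $\omega$.

We next bound the Jacobian of $\Phi$ from below. For $l\in X_t$, write $a_l=\sum_{j\in Y_t\cup\{i_t\}}c_ja_j$. Differentiating the equations that define $\xi_t$ gives
$$\mathrm d\langle a_l,\xi_t\rangle=\Big\langle\mathrm da_l-\sum_jc_j\,\mathrm da_j,\ \xi_t\Big\rangle.$$
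The gradient of this coordinate is thus a tensor $\lambda^{t,l}\otimes\xi_t\in\mathbb R^N\otimes\mathbb R^n$, where $\lambda^{t,l}$ restricts to $e_l$ on $X_t$. In particular, for fixed $t$ the $m$ vectors $\lambda^{t,l}$ span volume at least $1$.

Let $V_t=\operatorname{span}(\xi_r:r<t)$. The gradients with first index less than $t$ lie in $\mathbb R^N\otimes V_t$. The $m$ gradients with first index $t$, projected onto $\mathbb R^N\otimes V_t^\perp$, span volume at least $\operatorname{dist}(\xi_t,V_t)^m$. So all $\beta$ gradients together span volume at least
$$\prod_{t=0}^m\operatorname{dist}(\xi_t,V_t)^m=\operatorname{vol}(\xi_0,\dots,\xi_m)^m\ge2^{-m}.$$
By Lemma VI.1 in the Appendix, the matrices $A$ occurring in the piece form a set of volume $O(\varepsilon^\beta)$.

The offsets $b$ make the sum over $\omega$ converge. Let $i$ minimize $\omega_i$, and put $h=\inf\{\langle a_i,y\rangle:y\in K_{[N]\setminus\{i\}}\}$. This number does not depend on $b_i$. By (4), $\langle z_i,y-y_0\rangle\ge-(N-1)$ on $K_{[N]\setminus\{i\}}$. Hence $0\le b_i-h\le Nw_i$. Given all the other variables, $b_i$ is therefore confined to an interval of length $N\omega_i$. We conclude that
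$$\operatorname{vol}(E_\varepsilon)\lesssim\varepsilon^\beta\sum_\omega\min_i\omega_i\le\varepsilon^\beta\sum_\omega\prod_i\omega_i^{1/N}\lesssim\varepsilon^\beta.$$

For the reverse inequality, let $(a_j,b_j)$ range over a small fixed neighborhood of $(-e_j/2,0)$ for $j\le n$, and put $t_j=b_j-\langle a_j,y\rangle$. Take the other $s$ inequalities to be $Pt\le\zeta$ multiplied by a small constant, with $(P,\zeta)$ admissible and $\delta$ a small constant. Given the first $n$ inequalities, this parametrization is linear with determinant of absolute value $\asymp1$. By (3), it describes a subset of $E_{C\varepsilon}$ of volume $\gtrsim\varepsilon^\beta$. ∎

We now return to the tessellation. In the next two lemmas, $k=n+m$ with $1\le m\le n-1$. Let $\mathcal G$ be the event that every cell has diameter at most a sufficiently small constant $\delta_0(d)$.

**Lemma IV.5.** *For all $\rho>0$ and $M\ge4n$, we have $\mathbb P(\{R_k>\rho\}\cap\mathcal G)\le CM^{n-\beta}\rho^{-\beta}$.*

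*Proof.* Only the directions of the $g_i$ matter, so in this proof we take them uniform in $\mathbb B^d$. For each dyadic $\delta\le2\delta_0$, fix a $\delta$-net of the sphere with $O(\delta^{-n})$ points.

Suppose that $\mathcal G$ holds and $r_k(x)>\rho$. Choose $\delta$ so that the cell of $x$ has diameter in $(\delta/2,\delta]$, and choose a net point $p$ within $\delta$ of $x$. In the chart at $p$, the cell lies in $3\delta\,\mathbb B^n$. By (H), there is $I\subset F(x)$ of size $N\in[n+1,2n]$ with $K_I\subset L\delta\,\mathbb B^n$, where $L=15n^2$. By (1), $\operatorname{diam}K_S\ge\rho$ for all $S\subset I$ with $|S|\le k$.

Let $\sigma_i=\operatorname{sign}\langle g_i,x\rangle$, and let $g_i'$ be the projection of $g_i$ onto $p^\perp$. After dilating the chart by $1/(L\delta)$, the inequalities indexed by $I$ have data
$$a_i=-\sigma_ig_i',\qquad b_i=\sigma_i\langle g_i,p\rangle/(L\delta).$$
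Here $|b_i|\le1$, because hyperplane $i$ meets the cell. Thus $(A,b)\in E_{L\delta/\rho}$. For fixed $\delta,p,I$ and $(\sigma_i)_{i\in I}$, the pairs $(a_i,b_i)$ are independent with densities $O(\delta)$. By Theorem IV.2, this event has probability $O(\delta^N(\delta/\rho)^\beta)$.

The remaining hyperplanes are constrained too. Cover the cap of radius $2\delta$ about $p$ by $O(1)$ fixed caps of radius $\delta/20$. The cell meets two of them whose centers are at least $2\delta/5$ apart, so no hyperplane strictly separates these two caps. A random hyperplane strictly separates a given such pair with probability at least $c\delta$. The hyperplanes outside $I$ therefore contribute an independent factor $O(e^{-cM\delta})$.

A union bound, using $N-n+\beta>0$, now gives
$$\mathbb P(\{R_k>\rho\}\cap\mathcal G)\lesssim\rho^{-\beta}\sum_{N=n+1}^{2n}M^N\sum_{\delta\text{ dyadic}}\delta^{N-n+\beta}e^{-cM\delta}\lesssim M^{n-\beta}\rho^{-\beta}.\qquad∎$$

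**Lemma IV.6.** *Fix $H\ge1$. There are $C,\varepsilon_0>0$, depending only on $d$ and $H$, with the following property. Let $M\ge4n$, $0<\eta\le1$, $\delta=\eta/M$ and $\delta/H\le\varepsilon\le\min(\eta,\varepsilon_0)$. Then, with $s=m+1$,*
$$\mathbb P\Big(R_k<\phi\big(\tfrac{\delta}{2\varepsilon}\big)-\tfrac CM\Big)\le C\Big(\eta+\frac1M+(\eta^sM^n\varepsilon^\beta)^{-1/s}\Big).$$

*Proof.* Call a tuple $(u_1,\dots,u_n,h_1,\dots,h_s)$ of vectors in $\mathbb R^d$ *special* if $\|u_j-e_j\|\le c_0$ for all $j$, with $c_0$ a small constant, and
$$h_i=\zeta_ip-\sum_{j=1}^nP_{ij}u_j\qquad(i\le s)\tag{9}$$
for a pair $(P,\zeta)$ satisfying (2). Here $p$ is the unit vector near $e_d$ orthogonal to all the $u_j$.

In the chart at $p$, use the coordinates $t_j=\langle u_j,y\rangle$, so that $\frac12\|y\|\le\|t\|\le2\|y\|$. The region on the positive side of all $n+s$ hyperplanes is then $\Pi$. Suppose that some of the $g_i$ form a special tuple and that no other hyperplane meets its $\Pi$. Then $\Pi$ is a cell, and all its faces belong to the tuple. By (3), $R_k\ge\phi(\delta/(2\varepsilon))-C\delta$. It suffices to find such a tuple.

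Choose $n+s$ disjoint classes of $\lfloor M/(n+s)\rfloor$ indices, one for each position in a tuple. Let $Z$ count the special tuples that take each entry from its class. Writing $\theta=M^2\delta\varepsilon^m$, we have
$$\mu:=\mathbb EZ\asymp M^{n+s}(\delta\varepsilon^m)^s=M^{n-s}\theta^s=\eta^sM^n\varepsilon^\beta.$$
We may assume $\mu\ge1$, since otherwise the claim is trivial.

To bound the variance, condition on the vectors of one special tuple, and consider a second tuple that shares at least one index with it. Among the $s$ pairs $(u_i,h_i)$ of the second tuple, suppose that $q$ have both members shared and $q'$ have exactly one shared. Suppose that $z$ of the vectors $u_{s+1},\dots,u_n$ are not shared. There are $O(M^{z+2(s-q)-q'})$ such tuples. We claim that each is special with conditional probability at most
$$C(\delta\varepsilon^m)^{s-q}\,\varepsilon^{s\min(q,z)}.\tag{10}$$

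In each of the $s-q$ pairs that are not fully shared, designate one unshared member as *late*. Call all other vectors of the tuple *early*. Put $f_j=h_j$ if $u_j$ is late, and $f_j=u_j$ otherwise. Then $f_1,\dots,f_n$ are early. For $i\le s$, let $\bar f_i$ be the other member of pair $i$.

Suppose the second tuple is special. In the relation $h_i+\sum_jP_{ij}u_j=O(\delta)$, the coefficients of $f_i$ and $\bar f_i$ lie in $[1,2]$. Those of the members of the other pairs lie in $[0,\varepsilon]$. Solving these $s$ relations for the $\bar f_i$ gives
$$\bar f_i=\sum_jP'_{ij}f_j+O(\delta),\qquad|P'_{ij}|\le C,\qquad|P'_{ij}|\le C\varepsilon\ \ (j\le s,\ j\ne i).$$
Recall that $\delta\le H\varepsilon$. Given the early vectors, each late vector must therefore lie in a box with $n-m$ sides $O(1)$, with $m$ sides $O(\varepsilon)$, and with one side $O(\delta)$. This gives the first factor in (10).

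The second factor comes from the early vectors. Let $r=\min(q,z)$. Select $r$ fully shared pairs and $r$ unshared vectors among $u_{s+1},\dots,u_n$. For each selected pair, (9) implies
$$h_i+P_{ii}u_i+\sum_{j>s}P_{ij}u_j=O(\varepsilon),$$
a relation among early vectors only. Round the $r(n-s+1)$ coefficients in these relations to an $\varepsilon$-net of their range. Square submatrices of matrices in $\mathcal Q$ have uniformly bounded inverses. So for each rounded choice, the $r$ selected unshared vectors lie in balls of radius $O(\varepsilon)$ determined by the other early vectors. The total probability is $O(\varepsilon^{r(n+1)-r(n-s+1)})=O(\varepsilon^{rs})$. This proves (10).

Since $\varepsilon\le\eta$, we have $\varepsilon^s\le\theta/M$. The conditional expected number of special second tuples of this type is thus at most
$$CM^{z-q'}\theta^{s-q}(\theta/M)^{\min(q,z)}.$$
If $q\le z$, this equals $CM^{z-q-q'}\theta^s$. Some index is shared, so $z-q-q'\le n-s-1$, and the quantity is $O(\mu/M)$. If $q>z$, it is at most $C\theta^{s-q+z}$, which is $O(\mu^{1-1/s})$ because $\theta\lesssim\mu^{1/s}$. The latter case includes the first tuple itself. Disjoint tuples are independent, so Chebyshev's inequality gives
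$$\mathbb P(Z<\mu/2)\lesssim M^{-1}+\mu^{-1/s}.$$

Finally, given a special tuple, each other hyperplane meets its $\Pi$ with probability $O(\delta)$. The expected number of special tuples whose $\Pi$ is met is therefore $O(\eta\mu)$. By Markov's inequality, this number is less than $\mu/2$ except with probability $O(\eta)$. Outside these two exceptional events, the required tuple exists. ∎

*Proof of Theorem IV.1.* With probability tending to one, all cells have diameter $O(\log(M)/M)$. This is contained in [1, Corollary V.1], and also in Theorem V.1 below. In particular, $\mathbb P(\mathcal G)\to1$.

*Part 1.* On $\mathcal G$, we have $\langle x,y\rangle\ge0$ for all $y$ in the cell of $x$. By Farkas' lemma and Carathéodory's theorem, $x$ is a nonnegative combination of the inner normals of at most $d$ faces. These faces confine the cell to the hemisphere about $x$, so $R_k\le\sqrt2$.

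For the lower bound, note that $\beta<n$ implies $m\le n-1$. Fix $H$ and $\eta$, and apply Lemma IV.6 with $\varepsilon=\delta/H$. Then $\eta^sM^n\varepsilon^\beta\to\infty$, so $R_k\ge\phi(H/2)-o(1)$ with probability at least $1-C(d,H)\eta-o(1)$. Let $\eta\to0$ and then $H\to\infty$, noting that $\phi(H/2)\to\sqrt2$.

*Part 2.* Let $\rho=tM^{-1+n/\beta}$. Lemma IV.5 gives $\mathbb P(R_k>\rho)\le Ct^{-\beta}+o(1)$, which is the upper bound.

For the lower bound, fix $t,\eta\in(0,1)$. Apply Lemma IV.6 with $H=1$ and $\varepsilon=\delta/\rho=(\eta/t)M^{-n/\beta}$. Its hypotheses hold for large $M$. Since $\rho\le1$ and $M\rho\to\infty$, we have $\phi(\rho/2)-C/M\ge\rho/4$ for large $M$. Hence
$$\mathbb P(R_k<\rho/4)\le C\big(\eta+\eta^{-1-m}t^{m}\big)+o(1).$$
The right side can be made arbitrarily small by choosing first $\eta$ and then $t$.

*Part 3.* Apply (H) to the faces of the cell of $x$, in the chart at $x$. By (1), $R_{2n}=O(\log(M)/M)$ with probability tending to one. Conversely, the hyperplanes cut a fixed great circle in $M$ independent uniform antipodal pairs. By the classical estimate for maximal uniform spacings, the longest uncut arc has length $(\pi+o(1))\log(M)/M$ in probability. This arc lies in one cell, so it bounds every $R_k$ from below. ∎

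## V. Results uniform in the dimension

If we allow a constant multiple of $2d-2$ faces, the dependence on $d$ can be controlled as well.

**Theorem V.1.** *There is an absolute constant $C$ with the following property. If $d\ge3$ and $M\ge Cd$, then with probability at least $1-e^{-d\log(M/d)}$,*
$$R_k\le C\,\frac{d\log(M/d)}{M}\qquad\text{for all }k\ge Cd.$$

*Proof.* All constants here are absolute. As in [1], we start from the hyperplanes passing close to $x$. We then transfer their information to the faces and sparsify.

Let $\psi(t)$ be the standard Gaussian measure of $[-t,t]$, and fix $\gamma$ with $\psi(\gamma)=1/32$. Put $\tau=C_1d\log(M/d)/M$ and $Q=M\psi(\tau)/8$, with $C_1$ large. Taking $C$ large ensures $\tau\le1$, so that $\psi(\tau)\ge\tau/3$. For orthonormal $x,u$, the sets
$$\{g:0<\langle g,x\rangle\le\tau,\ \langle g,u\rangle<0\},\qquad\{g:|\langle g,x\rangle|\le\tau,\ |\langle g,u\rangle|\le\gamma\}$$
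have Gaussian measures $\psi(\tau)/4$ and $\psi(\tau)/32$. They are intersections of at most four halfspaces, so they belong to a class of VC dimension $O(d)$. By (VC), with the stated probability, every set of the first kind contains at least $Q$ of the $g_i$, and every set of the second kind contains at most $Q/2$. We work on this event.

Fix $x$ and let $T=\{i:|\langle g_i,x\rangle|\le\tau\}$. In the chart at $x$, constraint $i$ reads $\langle z_i,y\rangle\le1$. Here $z_i=-g_i'/\langle g_i,x\rangle$, and $g_i'$ is the projection of $g_i$ onto $x^\perp$.

For each unit $u\perp x$, at least $Q$ indices $i\in T$ have $\langle z_i,u\rangle>0$. So the cell is bounded in the chart. By the separation theorem, there is also a probability vector $p$ on $T$ with all $p_i\le1/Q$ and $\sum_ip_iz_i=0$. The indices with $|\langle g_i,u\rangle|\le\gamma$ carry at most half of its mass. Hence
$$\sum_ip_iz_i=0,\qquad\sum_ip_i|\langle z_i,y\rangle|\ge\frac{\gamma}{2\tau}\|y\|\quad(y\perp x).\tag{11}$$
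By polarity, every $z_i$ is a convex combination of the $z_f$ with $f\in F(x)$. Substituting these combinations and using the triangle inequality, we obtain (11) for a probability vector $p$ supported on $F(x)$.

Apply (S) to the matrix with rows $p_f(z_f,1)$. We get weights $q_f\ge0$, of which $O(d)$ are nonzero, with $\sum_fq_f\le\frac32$ and
$$\tfrac12\sum_fp_f|\langle z_f,y\rangle|\le\sum_fq_f|\langle z_f,y\rangle|\le\tfrac32\sum_fp_f|\langle z_f,y\rangle|.$$
Let $\bar z=\sum_fq_fz_f$. Since $\sum_fp_fz_f=0$, every $y\perp x$ satisfies
$$\langle-\bar z,y\rangle\le3\sum_fp_f\langle z_f,y\rangle_+\le3\max_{f\in F(x)}\langle z_f,y\rangle.$$
So $-\bar z/3$ is a convex combination of the $z_f$, and by Carathéodory's theorem it needs at most $d$ of them. Add three times these coefficients to $q$. The new weights $q'\ge q$ have total mass at most $9/2$ and satisfy $\sum_fq'_fz_f=0$. Their support $S\subset F(x)$ has size $O(d)$. For $y\in K_S$,
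$$\frac{\gamma}{4\tau}\|y\|\le\sum_fq'_f|\langle z_f,y\rangle|=2\sum_fq'_f\langle z_f,y\rangle_+\le9.$$
Thus $\operatorname{diam}K_S\le72\tau/\gamma$, and (1) completes the proof. ∎

**Remark 1.** In fixed dimension, $d$ hyperplanes reach the rate $\log(M)/M$ if they need not be faces. Take $\tau=C(d)\log(M)/M$. By (VC), with probability tending to one, every set
$$\{g:0<\langle g,x\rangle\le\tau,\ \|g-u\|\le1/(2n)\}$$
with $x,u$ orthonormal contains some $g_i$. Given $x$, pick one such $g_i$ for each of the $d$ vertices $u$ of a regular simplex inscribed in the unit sphere of $x^\perp$. Every $y\perp x$ has $\langle u,y\rangle\le-\|y\|/n$ for some vertex $u$. If $y$ satisfies the corresponding constraint, then $0\le\langle g_i,x+y\rangle\le\tau-\|y\|/(2n)$. These $d$ hyperplanes therefore give radius at most $2n\tau$.

**Remark 2.** We do not know whether the bound of Theorem V.1, with an absolute constant, already holds for $k=2d-2$. By Theorem IV.1, it cannot hold for any smaller $k$.

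## VI. Appendix

The following standard consequence of the area formula was used in the proof of Theorem IV.2. There, the coordinates of $\Phi$ are ratios of $n\times n$ determinants.

**Lemma VI.1.** *Let $\Phi=(p_1/q_1,\dots,p_\beta/q_\beta)$, where the $p_j$ and $q_j$ are polynomials on $\mathbb R^D$ of degree at most $n$. Let $\mathcal A\subset[-1,1]^D$ be a measurable set on which no $q_j$ vanishes and $\operatorname{vol}(\nabla\Phi_1,\dots,\nabla\Phi_\beta)\ge\gamma>0$. If $\Phi(\mathcal A)$ lies in a box $W$, then $\operatorname{vol}(\mathcal A)\le C(D,n)\gamma^{-1}\operatorname{vol}(W)$.*

*Proof.* By the Cauchy–Binet formula, at each point of $\mathcal A$ some $\beta\times\beta$ minor of the derivative has absolute value at least $2^{-D}\gamma$. Split $\mathcal A$ into at most $2^D$ parts according to this minor. In one part, freeze the $D-\beta$ coordinates that do not belong to the minor.

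On the resulting slice, every solution of $\Phi=y$ is a nondegenerate zero of the system $p_j-y_jq_j=0$, $j\le\beta$. By Bézout's theorem there are at most $n^\beta$ such zeros. The area formula then bounds the $\beta$-dimensional volume of the slice by $2^D\gamma^{-1}n^\beta\operatorname{vol}(W)$. Integrate over the frozen coordinates and sum over the parts. ∎

## References

[1] E. Lybrand, A. Ma and R. Saab, "On the number of faces and radii of cells induced by Gaussian spherical tessellations," arXiv:2108.13523, 2021.

[2] T. M. Cover and B. Efron, "Geometrical probability and random points on a hypersphere," *Ann. Math. Statist.*, vol. 38, 1967.

[3] V. K. Goyal, M. Vetterli and N. T. Thao, "Quantized overcomplete expansions in $\mathbb R^N$: analysis, synthesis, and algorithms," *IEEE Trans. Inform. Theory*, vol. 44, 1998.

[4] L. Jacques, J. N. Laska, P. T. Boufounos and R. G. Baraniuk, "Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors," *IEEE Trans. Inform. Theory*, vol. 59, 2013.

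[5] D. Bilyk and M. T. Lacey, "Random tessellations, restricted isometric embeddings, and one bit sensing," arXiv:1512.06697, 2015.

[6] E. Steinitz, "Bedingt konvergente Reihen und konvexe Systeme," *J. Reine Angew. Math.*, vols. 143, 144 and 146, 1913–1916.

[7] I. Bárány, M. Katchalski and J. Pach, "Quantitative Helly-type theorems," *Proc. Amer. Math. Soc.*, vol. 86, 1982.

[8] V. H. Almendra-Hernández, G. Ambrus and M. Kendall, "Quantitative Helly-type theorems via sparse approximation," *Discrete Comput. Geom.*, 2022; arXiv:2108.05745.

[9] G. Ivanov and M. Naszódi, "Quantitative Steinitz theorem: a polynomial bound," arXiv:2212.04308, 2022.

[10] C. Davis, "Theory of positive linear dependence," *Amer. J. Math.*, vol. 76, 1954.

[11] J. W. Demmel, "The probability that a numerical analysis problem is difficult," *Math. Comp.*, vol. 50, 1988.

[12] G. Sonnevend, "An 'analytical centre' for polyhedrons and new classes of global algorithms for linear (smooth, convex) programming," in *System Modelling and Optimization*, Springer, 1986.

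[13] S. Brazitikos, "Quantitative Helly-type theorem for the diameter of convex sets," *Discrete Comput. Geom.*, vol. 57, 2017.

[14] V. Reis and T. Rothvoss, "Linear-size $\ell_1$ sparsifiers," arXiv:2606.28147, 2026.

[15] M. Talagrand, "Embedding subspaces of $L_1$ into $\ell_1^N$," *Proc. Amer. Math. Soc.*, vol. 108, 1990.

[16] S. Boucheron, O. Bousquet and G. Lugosi, "Theory of classification: a survey of some recent advances," *ESAIM Probab. Stat.*, vol. 9, 2005.
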